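\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Generic norm convergence of projected Landweber-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C$ be any nonempty closed convex subset of a separable Hilbert space and let $A$ be any injective bounded linear operator. The projected Landweber method for $Ax=Az$, $x\in C$, converges weakly, and its norm convergence can fail. We prove that it converges in norm, from every starting point, for all $z$ in a dense $G_\delta$ subset of $C$. No closed range, compactness or regularity assumption is needed. The same subset serves for the extrapolated Landweber method, for FISTA and for noisy data. The theorem extends to split feasibility problems and to nonlinear equations. We also show that the exceptional set can contain any given $\sigma$-compact set of nonnegative solutions, and that a one-dimensional kernel can make every consistent right-hand side exceptional.
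\end{abstract}

\section{Preliminaries}

Throughout, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $\mathcal H_1$ is separable, and $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ are nonempty, closed and convex. We write $P_Q$ for the metric projection onto $Q$ and $d(\cdot,Q)$ for the distance to $Q$. The \textit{orbit} of a point $y$ under an operator $R$ is the sequence $\{R^ky\}_{k=0}^\infty$.

An operator $T:\mathcal H_2\to\mathcal H_2$ with $\Fix T\neq\emptyset$ is a \textit{cutter} if
\begin{equation}
\langle y-Ty,q-Ty\rangle\le0\qquad\text{for all }y\in\mathcal H_2,\ q\in\Fix T. \label{e-cutter}
\end{equation}
It is \textit{boundedly linearly regular} if on each bounded set $d(y,\Fix T)$ is at most a constant multiple of $\|Ty-y\|$. The projection $P_Q$ has both properties and is nonexpansive.

If $p_n\rightharpoonup p$ in a Hilbert space, then for every point $p_0$
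\begin{equation}
\limsup_n\|p_n-p_0\|^2=\|p-p_0\|^2+\limsup_n\|p_n-p\|^2. \label{e-weak}
\end{equation}

A subset of a complete metric space is \textit{meager} if it is a countable union of nowhere dense sets, and \textit{residual} if its complement is meager. By Baire's theorem, residual sets are dense. A property is \textit{generic} if it holds on a residual set. Topological notions for subsets of $C$ or of $C\times Q$ refer to the relative norm topology.

\section{Landweber families and Landweber sequences}

Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. For data $b\in\mathcal H_2$ we consider the split feasibility problem
\begin{equation}
\text{find }x\in C\text{ with }Ax-b\in Q. \label{e-SFP}
\end{equation}
The main case is $Q=\{0\}$, that is, the equation $Ax=b$ with a convex constraint. Dividing $A$, $b$ and $Q$ by $\|A\|$, we assume from now on that $\|A\|=1$. The \textit{projected Landweber operator} for (\ref{e-SFP}) is then
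\begin{equation}
R_bx:=P_C\bigl(x-A^*(\Id-P_Q)(Ax-b)\bigr). \label{e-R}
\end{equation}

For a consistent equation without constraints, the orbits converge in norm, however ill-posed the equation is. This goes back to Landweber \cite{Lan51}, and it is the reason why the iteration is a regularization method. With constraints, the general theory gives weak convergence only, see Eicke \cite{Eic92} and Piana and Bertero \cite{PB97}. Byrne \cite{Byr02} introduced (\ref{e-R}) for general $Q$. L\'opez \textit{et al.} \cite{LMWX12} proposed step sizes which do not involve $\|A\|$, and Cegielski \cite{Ceg16} proved weak convergence for the corresponding extrapolations of Landweber-type operators, in which $P_Q$ is replaced by a quasi-nonexpansive operator.

Norm convergence is known for special constraints \cite{Eic92,DTV07}. Cegielski, Reich and Zalas \cite{CRZ20} proved it for operators $A$ with closed range, under regularity assumptions on the sets. It fails in general: in Hundal's example \cite{Hun04}, $C$ is a cone and $A$ is a linear functional. The situation is the same for the accelerated method FISTA \cite{BT09}. For a quadratic objective it converges in norm under affine constraints \cite{BBGM26,MNPV25}, while Bauschke and Tung \cite{BT26} gave a counterexample with a cone.

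We keep $A$, $C$ and $Q$ fixed and ask how the answer depends on the exact solution. The data for which (\ref{e-SFP}) is consistent are the vectors $Az-q$, where $(z,q)$ runs through the complete metric space
\[
\mathcal P:=C\times Q\subseteq\mathcal H_1\times\mathcal H_2 .
\]
Theorem \ref{t-main} says that, outside a meager subset of $\mathcal P$, uniqueness of the solution already implies norm convergence. We first list the properties of (\ref{e-R}) which are needed, allowing a nonlinear map $F$ in place of $A$.

\begin{definition}\label{d-family}\rm
Let $F:C\to\mathcal H_2$ be nonexpansive. For $b\in\mathcal H_2$, $x\in C$ and $p=(z,q)\in\mathcal P$ put
\[
\rho_b(x):=d(F(x)-b,Q),\qquad B(p):=F(z)-q .
\]
The zeros of $\rho_b$ in $C$ are the \textit{solutions for} $b$. Let $\mathcal U$ be the set of all $p=(z,q)\in\mathcal P$ such that $z$ is the only solution for $B(p)$. Operators $R_b:C\to C$, $b\in\mathcal H_2$, form a \textit{Landweber family} if $(b,x)\mapsto R_bx$ is continuous and, for some constants $0<\alpha\le1\le\beta$ and $\kappa>0$, the following conditions hold.
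\begin{enumerate}
\item[(L1)] For all $x,u\in C$ and $b\in\mathcal H_2$,
\[
\|R_bx-u\|^2\le\|x-u\|^2-\alpha\rho_b(x)^2+\beta\rho_b(u)^2 .
\]
\item[(L2)] For all $p,p'\in\mathcal P$ and $\eta\in(0,1)$,
\[
\|B(p+\eta(p'-p))-B(p)\|\le\kappa\|B(p')-B(p)\| .
\]
\item[(L3)] If $p\in\mathcal U$, $\{p^k\}\subseteq\mathcal P$ is bounded and $B(p^k)\to B(p)$, then $p^k\rightharpoonup p$.
\end{enumerate}
\end{definition}

Note that
\begin{equation}
|\rho_b(x)-\rho_{b'}(x)|\le\|b-b'\|. \label{e-lip}
\end{equation}
When $F=A$, the function $\rho_b$ is defined and convex on all of $\mathcal H_1$.

Let $T$ be a cutter with $\Fix T=Q$, let $\varepsilon\in(0,1]$ and let $x^0\in C$. We consider the Landweber-type iteration
\begin{equation}
x^{k+1}=P_C(x^k-\sigma_kA^*r^k),\qquad r^k:=(\Id-T)(Ax^k-b), \label{e-iter}
\end{equation}
with any step sizes satisfying
\begin{equation}
\sigma_k\ge\varepsilon,\qquad \sigma_k\|A^*r^k\|^2\le(2-\varepsilon)\|r^k\|^2 . \label{e-step}
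\end{equation}
For $\lambda_k\in[\varepsilon,2-\varepsilon]$, this includes the classical choice $\sigma_k=\lambda_k$ and the extrapolated choice $\sigma_k=\lambda_k\|r^k\|^2/\|A^*r^k\|^2$ of \cite{Ceg16,LMWX12}. The latter may be unbounded.

\begin{lemma}\label{l-step}
Let $F=A$. For $x\in\mathcal H_1$, $r:=(\Id-T)(Ax-b)$ and $u\in C$ we have
\begin{equation}
\langle A^*r,u-x\rangle\le\|r\|\rho_b(u)-\|r\|^2 . \label{e-basic}
\end{equation}
Consequently, under (\ref{e-iter}) and (\ref{e-step}),
\begin{align}
\|x^{k+1}-u\|^2-\|x^k-u\|^2
&\le\sigma_k\|r^k\|\bigl(2\rho_b(u)-\varepsilon\|r^k\|\bigr) \label{e-one}\\
&\le\sigma_k\Bigl(\frac2\varepsilon\rho_b(u)^2-\frac\varepsilon2\|r^k\|^2\Bigr). \label{e-two}
\end{align}
\end{lemma}

\begin{proof}
With $q:=P_Q(Au-b)$ we have
\[
\langle A^*r,u-x\rangle=\langle r,Au-b-q\rangle+\langle r,q-T(Ax-b)\rangle-\|r\|^2 .
\]
The middle term is nonpositive by (\ref{e-cutter}), which gives (\ref{e-basic}). Since $P_C$ is nonexpansive and fixes $u$, the left side of (\ref{e-one}) is at most $2\sigma_k\langle A^*r^k,u-x^k\rangle+\sigma_k^2\|A^*r^k\|^2$. Now (\ref{e-one}) follows from (\ref{e-basic}) and (\ref{e-step}), and (\ref{e-two}) follows from Young's inequality.
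\end{proof}

\begin{proposition}\label{p-family}
The following operators form Landweber families.
\begin{enumerate}
\item[$\mathrm{(i)}$] The operators (\ref{e-R}), with $F=A$.
\item[$\mathrm{(ii)}$] The operators
\begin{equation}
R_bx:=P_C\bigl(x-F'(x)^*(F(x)-b)\bigr), \label{e-RF}
\end{equation}
where $Q=\{0\}$, $F$ is continuously differentiable on a neighborhood of $C$, $\|F'(x)\|\le1$ on $C$, and for some $\nu\in[0,\frac12)$ and all $x,u\in C$
\begin{equation}
\|F(u)-F(x)-F'(x)(u-x)\|\le\nu\|F(u)-F(x)\|. \label{e-TCC}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $F$ is nonexpansive on $C$ and $(b,x)\mapsto R_bx$ is continuous.

(i) Inequality (\ref{e-two}) with $T=P_Q$ and $\sigma_k=\varepsilon=1$ is (L1). The map $B$ is linear, so (L2) holds. In (L3), a weak cluster point $(z',q')$ of $\{p^k\}$ lies in $\mathcal P$ and satisfies $Az'-q'=B(p)$. Hence $z'=z$, and then $q'=q$.

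(ii) Let $r:=F(x)-b$. By (\ref{e-TCC}) and $\|F(u)-F(x)\|\le\rho_b(u)+\rho_b(x)$,
\[
\langle r,F'(x)(u-x)\rangle\le(1+\nu)\rho_b(x)\rho_b(u)-(1-\nu)\rho_b(x)^2 .
\]
Therefore
\[
\|R_bx-u\|^2\le\|x-u\|^2-(1-2\nu)\rho_b(x)^2+3\rho_b(x)\rho_b(u),
\]
and (L1) holds with $\alpha=\frac12-\nu$ and $\beta=9/(4\alpha)$. Condition (\ref{e-TCC}) also gives, for $u,z\in C$,
\[
\tfrac12\|F(u)-F(z)\|\le\|F'(z)(u-z)\|\le\tfrac32\|F(u)-F(z)\| .
\]
This implies (L2) with $\kappa=3$. If $F(x^k)\to F(z)$, it also implies that $F'(z)(x^k-z)\to0$. Thus each weak cluster point $z'$ of $\{x^k\}$ satisfies $F'(z)(z'-z)=0$, hence $F(z')=F(z)$. This proves (L3).
\end{proof}

Inequality (\ref{e-TCC}) is the tangential cone condition, under which Hanke, Neubauer and Scherzer \cite{HNS95} proved norm convergence of the nonlinear Landweber iteration without a projection.

The next notion allows us to treat several methods at once. It is a Fej\'er-type condition with respect to all points of $C$, with an error controlled by their residuals.

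\begin{definition}\label{d-seq}\rm
Let $b\in B(\mathcal P)$. A sequence $\{x^k\}\subseteq C$ is a \textit{Landweber sequence for} $b$ if there are numbers $t_k\ge1$ and $\gamma_k\ge0$ such that
\begin{equation}
\|x^{k+1}-u\|^2\le\|x^k-u\|^2+t_k\rho_b(u)^2+\gamma_k(1+\|u\|) \label{e-seq}
\end{equation}
for all $u\in C$ and all $k$, and
\begin{equation}
\sum_k\bigl(t_k\rho_b(x^k)^2+\gamma_k\bigr)<\infty. \label{e-sum}
\end{equation}
\end{definition}

Taking for $u$ a solution, we see that Landweber sequences are bounded.

We write FISTA \cite{BT09} for problem (\ref{e-SFP}) as follows. Let $\theta_0:=0$, and let $\theta_{k+1}\ge1$ solve $\theta_{k+1}^2-\theta_{k+1}=\theta_k^2$. Starting from $v^0=x^0\in C$, put
\begin{equation}
x^{k+1}=R_b\Bigl(x^k+\frac{v^k-x^k}{\theta_{k+1}}\Bigr),\qquad v^{k+1}=x^k+\theta_{k+1}(x^{k+1}-x^k), \label{e-FISTA}
\end{equation}
where $R_b$ is given by (\ref{e-R}).

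\begin{proposition}\label{p-methods}
Let $b\in B(\mathcal P)$. The following are Landweber sequences for $b$:
\begin{enumerate}
\item[$\mathrm{(i)}$] every orbit of the operator $R_b$ of a Landweber family;
\item[$\mathrm{(ii)}$] for $F=A$, every sequence satisfying (\ref{e-iter}) and (\ref{e-step}), provided that the cutter $T$ is boundedly linearly regular;
\item[$\mathrm{(iii)}$] for $F=A$, every sequence $\{x^k\}_{k\ge1}$ generated by (\ref{e-FISTA}).
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z$ be a solution for $b$ and write $\rho:=\rho_b$.

(i) Condition (L1) gives (\ref{e-seq}) with $t_k=\beta$ and $\gamma_k=0$. Summing (L1) with $u=z$ gives (\ref{e-sum}).

(ii) By (\ref{e-two}), inequality (\ref{e-seq}) holds with $t_k=2\sigma_k/\varepsilon$ and $\gamma_k=0$. For $u=z$, (\ref{e-two}) shows that $\{x^k\}$ is bounded and that $\sum_k\sigma_k\|r^k\|^2<\infty$. The regularity of $T$ now gives (\ref{e-sum}).

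(iii) Let $y\in\mathcal H_1$, $u\in C$, $x:=R_by$ and $r:=(\Id-P_Q)(Ay-b)$. Then $\langle y-A^*r-x,u-x\rangle\le0$ and $\rho(x)\le\|r-A(y-x)\|$. Using these facts, $\|A\|=1$ and (\ref{e-basic}), we get
\begin{align*}
\|x-u\|^2-\|y-u\|^2
&\le2\langle A^*r,u-x\rangle-\|y-x\|^2\\
&\le2\langle A^*r,u-y\rangle+\|r\|^2-\|r-A(y-x)\|^2\\
&\le\rho(u)^2-\rho(x)^2 .
\end{align*}
As in \cite{BT09}, put $\mathcal E_k(u):=\|v^k-u\|^2+\theta_k^2\rho(x^k)^2$. Apply the last inequality to the step (\ref{e-FISTA}), with $x^k+(u-x^k)/\theta_{k+1}$ in place of $u$, and multiply by $\theta_{k+1}^2$. Since $\rho$ is convex,
\[
\mathcal E_{k+1}(u)\le\|v^k-u\|^2+\bigl((\theta_{k+1}-1)\rho(x^k)+\rho(u)\bigr)^2\le\mathcal E_k(u)+\theta_{k+1}\rho(u)^2 .
\]
For $u=z$ the first of these inequalities gives
\[
\delta_k:=\mathcal E_k(z)-\mathcal E_{k+1}(z)\ge(\theta_{k+1}-1)\rho(x^k)^2\ge\tfrac k2\rho(x^k)^2 .
\]
Hence $\sum_k\delta_k<\infty$ and $\sum_kk\rho(x^k)^2<\infty$. Moreover, the points $v^k$ are bounded, and so are their convex combinations $x^k$. For general $u$ we obtain
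\begin{equation}
-2\langle v^{k+1}-v^k,u-z\rangle=\mathcal E_{k+1}(u)-\mathcal E_k(u)+\delta_k\le\theta_{k+1}\rho(u)^2+\delta_k. \label{e-v}
\end{equation}
For $k\ge1$ we have $\theta_k^2(v^k-x^k)=\theta_{k-1}^2(v^k-x^{k-1})$. By induction, $\theta_k^2(v^{k+1}-x^k)=\sum_{j=1}^k\theta_j^2(v^{j+1}-v^j)$, that is,
\[
x^{k+1}-x^k=\sum_{j=1}^kc_{kj}(v^{j+1}-v^j),\qquad
c_{kj}:=\frac{\theta_j^2}{\theta_k^2\theta_{k+1}}=\theta_j^2\bigl(\theta_k^{-2}-\theta_{k+1}^{-2}\bigr).
\]
Here $\sum_{j\le k}c_{kj}\theta_{j+1}\le k$ and $\sum_{k\ge j}c_{kj}=1$. In particular, the numbers $\delta_k':=\sum_{j=1}^kc_{kj}\delta_j$ are summable. With $a_k:=\|x^k-z\|^2$, inequality (\ref{e-v}) yields
\[
\|x^{k+1}-u\|^2-\|x^k-u\|^2\le a_{k+1}-a_k+k\rho(u)^2+\delta_k' .
\]
The choice $u=x^k$ shows that the negative parts of $a_{k+1}-a_k$ are summable. As $\{a_k\}$ is bounded, $\sum_k|a_{k+1}-a_k|<\infty$. Thus we can take $t_k=k$ and $\gamma_k=|a_{k+1}-a_k|+\delta_k'$.
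\end{proof}

\section{Generic norm convergence}

In this section $\{R_b\}$ is a Landweber family and $c:=6\beta^2/\alpha^2$. We first show that an orbit of $R_b$ can follow any sequence of type (\ref{e-seq}), after a change of time. The operators $R_b$ need not be nonexpansive for this.

\begin{lemma}\label{l-shadow}
Let $b\in\mathcal H_2$, $y\in C$ and $x^s,\dots,x^n\in C$. Suppose that $t_k\ge1$, $\gamma_k\ge0$ and
\[
\|x^{k+1}-u\|^2\le\|x^k-u\|^2+t_k\rho_b(u)^2+\gamma_k,\qquad s\le k<n,
\]
for all points $u$ of the orbit of $y$ under $R_b$. Then there is $m\ge n-s$ with
\[
\|R_b^my-x^n\|^2\le\|y-x^s\|^2+\sum_{k=s}^{n-1}\bigl(c\,t_k\rho_b(x^k)^2+\gamma_k\bigr).
\]
\end{lemma}

\begin{proof}
By induction it suffices to treat $n=s+1$. Put $y^j:=R_b^jy$ and $N:=\lceil2\beta t_s/\alpha^2\rceil$, so that $2N\beta\le c\,t_s$. Let $i\in\{0,\dots,N-1\}$ minimize $\rho_b(y^i)$, and put $\mu:=\rho_b(y^i)^2$. Summing (L1) with $u=y^i$, we get
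\[
\alpha\sum_{j=i}^{2N-1}\rho_b(y^j)^2\le2N\beta\mu .
\]
Hence some $m\in\{N,\dots,2N-1\}$ satisfies $\rho_b(y^m)^2\le2\beta\mu/\alpha$, and therefore $t_s\rho_b(y^m)^2\le\alpha N\mu$. Summing (L1) with $u=x^s$, we get
\[
\|y^m-x^s\|^2\le\|y-x^s\|^2-\alpha N\mu+2N\beta\rho_b(x^s)^2 .
\]
It remains to add the assumed inequality for $k=s$ and $u=y^m$.
\end{proof}

\begin{proposition}\label{p-transfer}
Let $b\in B(\mathcal P)$, and let $Y\subseteq C$ be a set of points whose orbits under $R_b$ converge in norm. Then every Landweber sequence for $b$ which lies in the closure of $Y$ converges in norm. Its limit belongs to the closure of the set of limits of these orbits.
\end{proposition}

\begin{proof}
Let $\{x^k\}$ be such a sequence and let $z$ be a solution for $b$. By (L1), the distance to $z$ does not increase along orbits. Hence there is $M$ such that $1+\|u\|\le M$ for all points $u$ of all orbits which start within distance $1$ of some $x^k$. Let $\Delta\in(0,1)$. By (\ref{e-sum}) we can choose $s$, and then $y\in Y$, such that
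\[
\|y-x^s\|^2+\sum_{k\ge s}\bigl(c\,t_k\rho_b(x^k)^2+M\gamma_k\bigr)\le\Delta^2 .
\]
By Lemma \ref{l-shadow}, for each $n>s$ there is $m\ge n-s$ with $\|R_b^my-x^n\|\le\Delta$. Thus $\limsup_n\|x^n-y^\infty\|\le\Delta$, where $y^\infty:=\lim_mR_b^my$. Since $\Delta$ is arbitrary, $\{x^n\}$ is a Cauchy sequence, and both assertions follow.
\end{proof}

For $y\in C$ and $p=(z,q)\in\mathcal P$ we define the \textit{limiting error}
\begin{equation}
E_y(p):=\lim_k\|R_{B(p)}^ky-z\|=\inf_k\|R_{B(p)}^ky-z\|. \label{e-E}
\end{equation}
The two expressions agree by (L1). As an infimum of continuous functions, $E_y$ is upper semicontinuous on $\mathcal P$.

The main idea is to move the exact solution a fraction $\eta$ of the way towards a late iterate. The data change so little that the new orbit still passes close to this iterate, so the limiting error shrinks by the factor $1-\eta$. Successive moves can be made almost orthogonal. Repeating them, we make the error arbitrarily small with a total displacement of order only $\sqrt\eta$.

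\begin{lemma}\label{l-move}
Let $y\in C$, $p\in\mathcal U$ and $\eta\in(0,1)$. There is a sequence $\{p_n\}\subseteq\mathcal P$ such that $p_n\rightharpoonup p$,
\[
\limsup_n\|p_n-p\|^2\le2\eta^2E_y(p)^2
\quad\text{and}\quad
\limsup_nE_y(p_n)\le(1-\eta)E_y(p).
\]
\end{lemma}

\begin{proof}
Write $p=(z,q)$, $b:=B(p)$ and $x^k:=R_b^ky$. By (L1), the series $\sum_k\rho_b(x^k)^2$ converges. Put $q^k:=P_Q(F(x^k)-b)$ and $p^k:=(x^k,q^k)\in\mathcal P$. Since $q=P_Q(F(z)-b)$, we have
\[
\|p^k-p\|^2\le2\|x^k-z\|^2,\qquad\|B(p^k)-b\|=\rho_b(x^k)\to0 .
\]
By (L3), $p^k\rightharpoonup p$.

The convergence of the series gives an infinite set of indices $n$ along which $n\rho_b(x^n)^2\to0$. From now on $n$ runs through this set. Define
\[
p_n=(z_n,q_n):=p+\eta(p^n-p)\in\mathcal P,\qquad b_n:=B(p_n).
\]
The first two assertions are clear. Moreover, (L2) gives
\begin{equation}
n\|b_n-b\|^2\le\kappa^2n\rho_b(x^n)^2\to0. \label{e-small}
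\end{equation}

Fix $s$. By (L1) and (\ref{e-lip}), for all $u\in C$ and all $k$,
\[
\|x^{k+1}-u\|^2\le\|x^k-u\|^2+2\beta\rho_{b_n}(u)^2+2\beta\|b_n-b\|^2 .
\]
For $n>s$ we apply Lemma \ref{l-shadow} to $x^s,\dots,x^n$, with the data $b_n$ and the starting point $R_{b_n}^sy$. Using (\ref{e-lip}) once more, we obtain $m_n$ such that
\[
\|R_{b_n}^{m_n}y-x^n\|^2\le\|R_{b_n}^sy-x^s\|^2+(4c+2)\beta n\|b_n-b\|^2+\omega_s^2,
\]
where $\omega_s^2:=4c\beta\sum_{k\ge s}\rho_b(x^k)^2$. As $n\to\infty$, the first term on the right tends to $0$ by continuity, and the second by (\ref{e-small}). Since $x^n-z_n=(1-\eta)(x^n-z)$, formula (\ref{e-E}) gives
\[
E_y(p_n)\le\|R_{b_n}^{m_n}y-x^n\|+(1-\eta)\|x^n-z\| .
\]
Hence $\limsup_nE_y(p_n)\le\omega_s+(1-\eta)E_y(p)$. The sequence $\{p_n\}$ does not depend on $s$, so we may let $s\to\infty$.
\end{proof}

\begin{theorem}\label{t-main}
Let $\{R_b\}$ be a Landweber family. Let $\mathcal G$ be the set of all $p=(z,q)\in\mathcal P$ such that every Landweber sequence for $B(p)$ converges in norm to $z$. Then:
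\begin{enumerate}
\item[$\mathrm{(i)}$] $\mathcal G$ is a $G_\delta$ subset of $\mathcal P$ and $\mathcal G\subseteq\mathcal U$;
\item[$\mathrm{(ii)}$] $\mathcal U\setminus\mathcal G$ is meager in $\mathcal P$;
\item[$\mathrm{(iii)}$] $\mathcal G$ is residual in $\mathcal P$ if and only if $\mathcal U$ is dense in $\mathcal P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A constant sequence whose value is a solution is a Landweber sequence, so $\mathcal G\subseteq\mathcal U$. Let $Y$ be a countable dense subset of $C$. By Propositions \ref{p-methods}(i) and \ref{p-transfer},
\[
\mathcal G=\bigcap_{y\in Y}\bigcap_{i\ge1}\mathcal G_{y,i},\qquad
\mathcal G_{y,i}:=\{p\in\mathcal P:E_y(p)<1/i\}.
\]
Each $\mathcal G_{y,i}$ is open, because $E_y$ is upper semicontinuous.

(ii) Let $\mathcal O$ be the interior of the closure of $\mathcal U$. Then $\mathcal U\setminus\mathcal O$ is nowhere dense, and $\mathcal U\cap\mathcal O$ is dense in $\mathcal O$. We show that each $\mathcal G_{y,i}\cap\mathcal O$ is dense in $\mathcal O$. This implies that $\mathcal O\setminus\mathcal G$ is meager, and hence (ii).

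Let $p_0\in\mathcal O$, and let $\Delta>0$ be so small that the open ball in $\mathcal P$ with center $p_0$ and radius $\Delta$ lies in $\mathcal O$. Choose $\eta\in(0,1)$ with $2\eta E_y(p_0)^2<\Delta^2$ and put
\[
W:=\{p\in\mathcal P:\|p-p_0\|^2+2\eta E_y(p)^2<\Delta^2\}.
\]
This set is open, contains $p_0$ and lies in the ball. Since $E_y$ is upper semicontinuous and $\mathcal U\cap W$ is dense in $W$,
\[
\mu:=\inf_WE_y=\inf_{\mathcal U\cap W}E_y .
\]
Take $p\in\mathcal U\cap W$ and the sequence $\{p_n\}$ from Lemma \ref{l-move}. By (\ref{e-weak}) and the inequality $\eta+(1-\eta)^2\le1$,
\begin{align*}
&\limsup_n\bigl(\|p_n-p_0\|^2+2\eta E_y(p_n)^2\bigr)\\
&\qquad\le\|p-p_0\|^2+2\eta\bigl(\eta+(1-\eta)^2\bigr)E_y(p)^2<\Delta^2 .
\end{align*}
Thus $p_n\in W$ for large $n$, and so $\mu\le\limsup_nE_y(p_n)\le(1-\eta)E_y(p)$. Taking the infimum over $p\in\mathcal U\cap W$, we get $\mu\le(1-\eta)\mu$. Hence $\mu=0$, and $W$ meets $\mathcal G_{y,i}$.

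(iii) If $\mathcal U$ is dense, then $\mathcal O=\mathcal P$, and we have shown that $\mathcal P\setminus\mathcal G$ is meager. The converse follows from (i) and Baire's theorem.
\end{proof}

For $Q=\{0\}$ we identify $\mathcal P$ with $C$. Propositions \ref{p-family} and \ref{p-methods} and Theorem \ref{t-main} give the following two results.

\begin{corollary}\label{c-linear}
Suppose that, for a dense set of pairs $(z,q)\in C\times Q$, the point $z$ is the only solution of (\ref{e-SFP}) with $b=Az-q$. Then there is a dense $G_\delta$ set $\mathcal G\subseteq C\times Q$ with the following property. For $(z,q)\in\mathcal G$ and $b=Az-q$, the iteration (\ref{e-iter}) and FISTA (\ref{e-FISTA}) converge in norm to $z$. This holds for all starting points $x^0\in C$, all step sizes (\ref{e-step}) and all boundedly linearly regular cutters $T$ with $\Fix T=Q$.

In particular, if $A$ is injective on $C$, then these methods for $Ax=Az$, $x\in C$, converge in norm for all $z$ in a dense $G_\delta$ subset of $C$.
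\end{corollary}

\begin{corollary}\label{c-nonlinear}
Let $F$ be as in Proposition \ref{p-family}(ii) and injective on $C$. Then, for all $z$ in a dense $G_\delta$ subset of $C$, every orbit of the operator (\ref{e-RF}) with $b=F(z)$ converges in norm to $z$.
\end{corollary}

Next we consider noisy data. Only the exact solution has to be generic, and the noise is arbitrary. The proof follows the pattern of \cite{HNS95}.

\begin{corollary}\label{c-noise}
Let $F=A$, $(z,q)\in\mathcal G$, $b=Az-q$, $x^0\in C$ and $\tau>2/\varepsilon$. For $\delta>0$ and $\|b^\delta-b\|\le\delta$, run (\ref{e-iter}) and (\ref{e-step}) with $T=P_Q$ and the data $b^\delta$, and stop at the first $k$ with $\rho_{b^\delta}(x^k)\le\tau\delta$. Then the iteration stops. As $\delta\to0$, its last iterate converges in norm to $z$, uniformly with respect to $b^\delta$ and to the step sizes.
\end{corollary}

\begin{proof}
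By (\ref{e-lip}), $\rho_{b^\delta}(z)\le\delta$. Before the stop, (\ref{e-one}) therefore gives
\[
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\varepsilon(\varepsilon-2/\tau)\tau^2\delta^2 .
\]
So the iteration stops, and the error decreases until then.

Suppose that there are runs with $\delta\to0$ whose last iterates have distance at least $\Delta>0$ from $z$. Then all their iterates do. We pass to subsequences of these runs inductively. Assume that their $k$th iterates exist and converge to a point $\bar x^k$, which is true for $k=0$. Since $\bar x^k\ne z$ and $\mathcal G\subseteq\mathcal U$, the vector $\bar r^k:=(\Id-P_Q)(A\bar x^k-b)$ is nonzero. By (\ref{e-basic}) with $u=z$, also $A^*\bar r^k\ne0$. Hence, for small $\delta$, the runs do not stop at $k$, and their step sizes $\sigma_k$ are bounded by (\ref{e-step}). Along a subsequence these step sizes converge, and so do the next iterates.

The resulting sequence $\{\bar x^k\}$ satisfies (\ref{e-iter}) and (\ref{e-step}) with the exact data, and $\|\bar x^k-z\|\ge\Delta$ for all $k$. By Proposition \ref{p-methods}(ii), this contradicts $(z,q)\in\mathcal G$.
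\end{proof}

\begin{remark}\rm
Generic convergence theorems for nonexpansive operators are collected by Reich and Zaslavski \cite{RZ14}. There the operator ranges over a large space of maps, and a generic member has a well-posed fixed point problem. In Theorem \ref{t-main} only the consistent data vary, and every problem in the family may be ill-posed, as in Example \ref{x-first} below. The transfer of convergence in Proposition \ref{p-transfer} is a version of the almost-orbit technique of Miyadera and Kobayasi \cite{MK82}, see also \cite[Section 8]{PS10}. Theorem \ref{t-main} gives no rate of convergence, and it does not decide whether a given point belongs to $\mathcal G$.
\end{remark}

\section{Examples}

In this section $F=A$ and $Q=\{0\}$.

\begin{example}\label{x-first}\rm
Let $A$ be an injective compact operator on $L^2(0,1)$ and let $C:=\{x:x\ge0\}$. For generic $z\ge0$ and $b=Az$, the iteration
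\[
x^{k+1}=\bigl(x^k-A^*(Ax^k-b)\bigr)_+
\]
and its extrapolated and accelerated versions converge in norm to $z$, by Corollary \ref{c-linear}. This cannot be deduced from regularity of $R_b$, for any $z$. Indeed, let $u^k\ge0$ be unit vectors with disjoint supports. Then
\[
\|R_b(z+u^k)-(z+u^k)\|\le\|A^*Au^k\|\to0,\qquad d(z+u^k,\Fix R_b)=1 .
\]
Thus $R_b$ is never approximately shrinking in the sense of \cite{Ceg16}, that is, never boundedly regular in the sense of \cite{CRZ20}.
\end{example}

\begin{example}\rm
Let $C$ be the cone of nonnegative functions in $L^2(\mathbb R)$, and let $A$ be the orthogonal projection onto the functions whose Fourier transform vanishes outside $[-\Omega,\Omega]$, where $\Omega>0$. For $b=Az$ we have $R_bx=(x-Ax+b)_+$. This is signal restoration by alternating projections \cite{YW82}, with the known low frequencies and nonnegativity as the only constraints.

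The kernel of $A$ is infinite-dimensional, but $\mathcal U$ is dense. To see this, let $z\in C$ vanish outside $[-L,L]$ and let $x\in C$ satisfy $Ax=Az$. Choose a Schwartz function $\varphi\ge0$ in $\im A$ with $\varphi(0)=1$. For $0<s\le1$ the function $t\mapsto t^{2n}\varphi(st)$ lies in $\im A$, so it has the same inner product with $x$ as with $z$. Letting $s\to0$ and using Fatou's lemma, we get
\[
\int t^{2n}x(t)\,dt\le L^{2n}\int z(t)\,dt,\qquad n\ge0 .
\]
Hence $x$ vanishes outside $[-L,L]$. The Fourier transform of $x-z$ is then entire and vanishes on an interval, so $x=z$. By Corollary \ref{c-linear}, the iteration recovers a generic nonnegative signal in norm from an arbitrarily narrow band of low frequencies.
\end{example}

We end with two limits of Theorem \ref{t-main}. In the construction, the slow rotation through successive coordinate planes is taken from Hundal \cite{Hun04}. We write $\ell^2_+$ for the cone of nonnegative sequences in $\ell^2$.

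\begin{theorem}\label{t-sharp}
\begin{enumerate}
\item[$\mathrm{(i)}$] Let $C=\ell^2_+$ and let $K\subseteq C$ be $\sigma$-compact. There is an injective compact operator $A$ such that, for every $z\in K$, some point $x^0\in C$ with $x^0-z\in\im A^*$ has an orbit under $R_{Az}$ which does not converge in norm.
\item[$\mathrm{(ii)}$] There are a closed convex cone $C\subseteq\ell^2\times\mathbb R$ and a compact operator $A$ with one-dimensional kernel such that, for every $b\in A(C)$, some orbit of $R_b$ does not converge in norm.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Write $K=\bigcup_{j\ge2}K_j$ with increasing compact sets $K_j$. Choose even integers $n_2<n_3<\dots$ such that $z_{n_j}\le4^{-j}$ for all $z\in K_j$. Then the function
\[
\psi(z):=\sum_{j\ge2}2^jz_{n_j},\qquad z\in\ell^2_+,
\]
is finite on $K$.

\textit{Step 1: a weakly null sequence.} Put $g_i:=e_{2i+1}$. For $i\ge1$ and $2^i\le j<2^{i+1}$ let $\phi_j:=\frac\pi2(2^{-i}j-1)$ and
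\[
w^j:=\lambda_j(\cos\phi_j\,g_i+\sin\phi_j\,g_{i+1}),\qquad
\lambda_2:=1,\quad\lambda_{j+1}:=\frac{\lambda_j}{\cos(2^{-i-1}\pi)} .
\]
Since $\sum_i2^i4^{-i}<\infty$, the numbers $\lambda_j$ increase to a finite limit $\lambda$. The difference $d^j:=w^{j+1}-w^j$ is a positive multiple of $-\sin\phi_j\,g_i+\cos\phi_j\,g_{i+1}$. Hence the numbers $\mu_{jl}:=\langle d^j,w^l\rangle$, $2\le j\le l$, are nonnegative, vanish for $l\ge4j$, and satisfy
\[
\sum_{j=2}^l\mu_{jl}=\langle w^{l+1}-w^2,w^l\rangle\le\lambda^2 .
\]
Define
\[
s^l:=\sum_{j=2}^l2^{-j}\mu_{jl}e_{n_j},\qquad\xi^l:=w^l+s^l\in\ell^2_+ .
\]
Then
\begin{equation}
\|s^l\|\le2^{-l/4}\lambda^2,\qquad\|\xi^l\|^2=\lambda_l^2+\|s^l\|^2,\qquad\psi(\xi^l)\le\lambda^2. \label{e-xi}
\end{equation}
The vectors $\xi^l$ have finite supports, and each coordinate belongs to only finitely many of these supports. Since $\|\xi^l\|\ge1$, the sequence $\{\xi^l\}$ does not converge in norm.

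\textit{Step 2: the operator.} The vectors $a^j:=2^je_{n_j}-d^j$ satisfy $\langle a^j,\xi^l\rangle=\mu_{jl}-\mu_{jl}=0$ for $l\ge j$. By the property of the supports, we can choose $f^j\in\{0,e_1,e_2,\dots\}$, $j\ge2$, such that $\langle f^j,\xi^l\rangle=0$ for $l\ge j$ and every $e_n$ occurs among the $f^j$. Let $\omega_2:=1$, and for $j\ge3$ choose $\omega_j>0$ with
\[
\omega_j^2\bigl(\|a^j\|^2+1\bigr)\le4^{-j}\omega_{j-1}^2 .
\]
Define $A:\ell^2\to\ell^2\times\ell^2$ by
\[
Av:=\bigl(\omega_j\langle a^j,v\rangle,\ \omega_j\langle f^j,v\rangle\bigr)_{j\ge2}.
\]
This is a Hilbert--Schmidt operator. The range of $A^*$ contains every $e_n$, so $A$ is injective and $\xi^l\in\im A^*$. With $t_l:=2^l\omega_l^{-2}\ge1$ we have
\begin{equation}
t_l\|A\xi^l\|^2\le t_l\|\xi^l\|^2\sum_{j>l}4^{-j}\omega_{j-1}^2\le2^{-l}\|\xi^l\|^2. \label{e-res}
\end{equation}
For $u,z\in\ell^2_+$ we also have
\begin{align}
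-2\langle d^j,u-z\rangle
&=2\langle a^j,u-z\rangle-2^{j+1}(u_{n_j}-z_{n_j})\nonumber\\
&\le2^j\langle a^j,u-z\rangle^2+2^{-j}+2^{j+1}z_{n_j}\nonumber\\
&\le t_j\|A(u-z)\|^2+2^{-j}+2^{j+1}z_{n_j}. \label{e-dual}
\end{align}
Note that $\|A\|\ge\|a^2\|\ge1$. We now divide $A$ by its norm and multiply all $t_j$ by the square of this norm. The bounds $t_l\|A\xi^l\|^2\le2^{-l}\|\xi^l\|^2$ and (\ref{e-dual}) are preserved.

\textit{Step 3: proof of (i).} Let $z\in\ell^2_+$ with $\psi(z)<\infty$, and put $x^j:=z+\xi^j$. For $u\in\ell^2_+$,
\begin{align*}
\|x^{j+1}-u\|^2-\|x^j-u\|^2
={}&\|\xi^{j+1}\|^2-\|\xi^j\|^2-2\langle d^j,u-z\rangle\\
&-2\langle s^{j+1}-s^j,u-z\rangle .
\end{align*}
By (\ref{e-xi}), the sequences $\{\|\xi^j\|^2\}$ and $\{s^j\}$ have summable increments. Together with (\ref{e-dual}) and $\psi(z)<\infty$, this gives (\ref{e-seq}) for $b=Az$, with summable $\gamma_j$. Condition (\ref{e-sum}) then follows from (\ref{e-res}). So $\{x^j\}$ is a Landweber sequence which does not converge in norm. By Proposition \ref{p-transfer} with $Y=\{x^j:j\ge2\}$, the orbit of some $x^j$ does not converge in norm. Since $x^j-z=\xi^j\in\im A^*$, this proves (i).

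\textit{Step 4: proof of (ii).} Carry out the construction for $K=\{0\}$. Put
\[
\widetilde C:=\{(x,h)\in\ell^2_+\times\mathbb R:\psi(x)\le h\},\qquad\widetilde A(x,h):=Ax .
\]
The set $\widetilde C$ is a closed convex cone, because $\psi$ is additive, positively homogeneous and lower semicontinuous on $\ell^2_+$. The operator $\widetilde A$ is compact and its kernel is one-dimensional. Let $(z,h)\in\widetilde C$, so that $\psi(z)<\infty$. By (\ref{e-xi}), the points $(z+\xi^j,h+\lambda^2)$ belong to $\widetilde C$. Their last coordinate is constant and cancels in (\ref{e-seq}). By Step 3, they form a Landweber sequence for $\widetilde A(z,h)$ which does not converge in norm. Proposition \ref{p-transfer} completes the proof.
\end{proof}

\begin{remark}\rm
Every Borel probability measure on $\ell^2_+$ is concentrated on a $\sigma$-compact set. By Theorem \ref{t-sharp}(i), ``generic'' in Corollary \ref{c-linear} therefore cannot be replaced by ``almost every'' with respect to any probability measure on $\ell^2_+$ chosen independently of $A$. The classical source condition $x^0-z\in\im A^*$ does not guarantee norm convergence either. By Theorem \ref{t-sharp}(ii), the uniqueness assumption cannot be dropped, even if we only ask for norm convergence to some solution.
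\end{remark}

\end{document}
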